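# Learning More Than One Prediction for Warm-Starting Algorithms: A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper (Anonymous, 2026) shows how to learn one best warm-start prediction for *bipartite min-cost perfect matching* and for *maximum flow*, without assuming that optimal solutions are unique. Under uniqueness, a *portfolio* of $K$ predictions can also be learned, up to a constant factor in the $\ell_1$ error (Dinitz et al., NeurIPS 2022). We show that these two guarantees cannot be combined, and we determine how many additional predictions are needed.

Consider $k$ training instances of either problem on a graph with $m$ edges, and fix $K\ge2$ and $\varepsilon>0$. Suppose that some $K$ predictions have error zero. Unless P = NP, no polynomial-time algorithm always finds $m^{K-1-\varepsilon}$ predictions with error zero. The exponent is optimal: we find $O(m^{K-1}\log 2k)$ predictions whose $\ell_1$ error is within a factor $O(km^2)$ of that of the best $K$. Moreover, for all constants $C$ and $\gamma<1$, it is NP-hard to find $m^C$ integral predictions whose $\ell_1$ error is within a factor $2^{(\log m)^\gamma}$ of that of the best two. For flows, both lower bounds hold on series–parallel networks. They also hold for the optimality-violation error, which is tractable for one prediction.

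## 1 Introduction

Suppose that the instances you solve every day come in two kinds, and nobody tells you which is which. A single stored solution may be a poor starting point for both kinds. Can you learn two starting points instead?

Warm-starting algorithms for matching (Dinitz et al., 2021) and flow (Davies et al., 2023) have running time bounds that scale with the $\ell_1$ distance from a prediction to an optimal solution. Dinitz et al. (2022) extend the matching algorithm to a *portfolio* $P$ of predictions. After linear work per prediction, it performs as if it had been given the best one. To learn a portfolio from samples $I_1,\dots,I_k$, they fix one optimal solution $y(I_i)$ for each sample and consider

$$\min_{|P|\le K}\ \frac1k\sum_{i\in[k]}\ \min_{x\in P}\|x-y(I_i)\|_1. \tag{†}$$

This is a metric $K$-median problem, so it has a constant-factor approximation.

Fixing one optimum per sample discards information, because the running time bounds hold for the *closest* optimum. The objective that reflects those bounds is

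$$\min_{|P|\le K}\ \frac1k\sum_{i\in[k]}\ \min_{x\in P}\ \min\{\|x-y\|_1 : y\text{ is optimal for }I_i\}. \tag{‡}$$

Anonymous (2026) treats the case $K=1$. For matching duals, (‡) then reduces to one min-cost flow computation. For maximum flow it is NP-hard, but a related *optimality-violation error* again reduces to min-cost flow. One might hope to extend these algorithms to $K=2$, perhaps by accepting an approximation factor and a few extra predictions. This leads to our question:

*How many predictions must an efficient learner output to compete with the best $K$, when instances have multiple optimal solutions?*

### 1.1 Brief summary of our contributions

The answer is $m^{K-1}$, up to factors of $m^\varepsilon$ and $\log k$. Let $\mathrm{OPT}_K$ be the value of (‡) over integral predictions and solutions. For both problems and every fixed $K\ge2$, we prove the following. The lower bounds concern polynomial-time algorithms and assume P ≠ NP.

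- **With $m^{K-1-\varepsilon}$ predictions, no finite ratio to $\mathrm{OPT}_K$ is achievable** (Theorems 7 and 12). This also holds for the $\ell_0$ and $\ell_\infty$ errors, and for fractional predictions.
- **With $O(m^{K-1}\log 2k)$ predictions, ratio $O(km^2)$ is achievable** (Theorems 4 and 10). In particular, the algorithm reaches error zero whenever $\mathrm{OPT}_K=0$.
- **With $m^C$ integral predictions, ratio $2^{(\log m)^\gamma}$ is not achievable**, for any constants $C$ and $\gamma<1$ (Theorems 8 and 12).

For flows, both lower bounds extend to the optimality-violation error. Thus neither learning algorithm of Anonymous (2026) has an analogue for two predictions. Our statements concern prediction error, and we do not claim running time lower bounds for solving the instances themselves.

**Main technical contribution.** The exact exponent requires a reduction with almost no waste. For $K=2$, we build a monotone formula with $\lambda$ leaves, together with samples that each forbid some of its variables. Either two satisfying assignments cover all samples, or every satisfying assignment covers at most a $\lambda^{-1+\varepsilon}$ fraction. We obtain this gap by encoding a probabilistically checkable proof (PCP) into $M$ short symbols, so that a formula of size $M^{1+\delta}$ detects unsatisfiability from short candidate lists at *any* $M^\delta$ positions.

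### 1.2 Related work

Portfolios for warm starts were studied by Dinitz et al. (2022) and, in general metric spaces, by Srinivas & Blum (2024). Both associate one solution with each instance. Sets of optimal solutions were considered by Sakaue & Oki (2023) and Anonymous (2026), in both cases for one prediction. The hardness results of the latter paper, and those of Polak & Schmidt (2026) for shortest paths, concern exact optimization. We are not aware of earlier lower bounds on the portfolio size needed for (‡).

Preparing a few solutions for many scenarios is known in robust optimization as *finite adaptability*. NP-hardness results for it appear in Bertsimas & Caramanis (2010) and Kurtz (2024). There is also an analogy with learning a DNF using more terms than the target has. For a two-term target, Khot & Saket (2008) rule out any constant number of terms.

**Comparison with coloring.** Hypergraph coloring is a special case of the formula problem in Section 2.2: write one clause per hyperedge, and let each sample forbid one vertex. For $K=2$, this route excludes constant-size portfolios (Dinur et al., 2005). Under a stronger complexity assumption, it excludes size $2^{(\log m)^c}$ for some small $c>0$ (Khot & Saket, 2017). Our bound is polynomial, has the optimal exponent for each fixed $K$, and needs only P ≠ NP.

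**Borrowed tools and ideas.** We use two results as black boxes: the PCP of Dinur et al. (2011) and the dispersers of Zuckerman (2007). We also use the small-bias construction of Alon et al. (1992) and the classical translation of formulas into series–parallel networks. Monotone formulas over lists of labels appear in Alekhnovich et al. (2001) and Dinur & Safra (2004), and Umans (1999) amplifies related gaps with dispersers. Making answers short compared with the logarithm of the inverse soundness is the principle behind tight clique hardness (Håstad, 1999). Our completeness property is in the spirit of rainbow colorings (Guruswami & Lee, 2018).

### 1.3 Open problems

**Dense graphs.** Our hard instances are sparse. For matching on $n$ vertices, the required portfolio size therefore lies between roughly $n^{K-1}$ and $n^{2(K-1)}$. What is the right exponent?

**The ratio for large portfolios.** With polynomially many predictions, our lower bound on the ratio is almost polynomial, and our upper bound is polynomial. It would be interesting to close this gap.

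## 2 Bipartite min-cost perfect matching

Let $G=(L\sqcup R,E)$ be a bipartite graph with $n$ vertices, $m$ edges, and a perfect matching. For costs $c\in\mathbb Z_{\ge0}^m$, let $\operatorname{val}(c)$ be the minimum cost of a perfect matching. A vector $y$ is an *optimal dual* if

$$y_u+y_v\le c_{uv}\quad\forall\,uv\in E,\qquad -\sum_v y_v\le-\operatorname{val}(c). \tag{1}$$

Integral optimal duals always exist. Let $\eta(c,x)$ be the $\ell_1$ distance from $x$ to the closest one. Logarithms are base 2.

**Problem 1** (Learning a portfolio of duals with $\ell_1$ error)**.** *Given $G$ and samples $c^1,\dots,c^k\in\mathbb Z_{\ge0}^m$, find a small set $P\subseteq\mathbb Z^n$ with small error*

$$\operatorname{err}(P):=\frac1k\sum_{i\in[k]}\min_{x\in P}\eta(c^i,x).$$

We write $\mathrm{OPT}_K=\min_{|P|\le K}\operatorname{err}(P)$. An algorithm has *ratio* $\alpha$ against $\mathrm{OPT}_K$ if its output always satisfies $\operatorname{err}(P)\le\alpha\cdot\mathrm{OPT}_K$. The output may contain more than $K$ predictions.

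### 2.1 Learning algorithm for matching with a large portfolio

Write (1) as $a_e\cdot y\le b_e(c)$ for $e\in[m+1]$. The vectors $a_e$ have entries in $\{0,\pm1\}$ and do not depend on $c$. Define the *violation*

$$\operatorname{viol}(c,x):=\max\Big\{0,\ \max_{e\in[m+1]}\big(a_e\cdot x-b_e(c)\big)\Big\}.$$

**Lemma 2.** *For every integral $x$, we have $\operatorname{viol}(c,x)\le\eta(c,x)\le O(m^2)\operatorname{viol}(c,x)$.*

*Proof.* For any optimal dual $y$, we have $a_e\cdot x-b_e(c)\le a_e\cdot(x-y)\le\|x-y\|_1$. This gives the first inequality.

For the second, let $\rho=\operatorname{viol}(c,x)$. Subtracting $\rho$ on $L$ gives a feasible dual with objective at least $\operatorname{val}(c)-\rho(1+n/2)$. While this dual is not optimal, Hall's theorem gives a set $U\subseteq L$ with fewer than $|U|$ neighbors along tight edges. Add one on $U$ and subtract one on those neighbors. This preserves feasibility, raises the objective by at least one, and moves the vector by at most $n$. The total movement is $O(n^2\rho)$, and $n\le2m$. □

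For a nonempty collection $T$ of samples, let $\rho(T)$ be the least integer $\rho\ge0$ such that one integral vector has violation at most $\rho$ on all of $T$. If $c^{\min}$ is the coordinate-wise minimum over $T$, such a vector exists exactly when

$$\operatorname{val}(c^{\min}+\rho\mathbf 1)\ \ge\ \max_{c\in T}\operatorname{val}(c)-\rho. \tag{2}$$

Hence binary search finds $\rho(T)$, and a vector attaining it, in polynomial time.

**The splitting tree.** We split a collection $S$ of samples into $m+2$ blocks. For $e=1,\dots,m+1$ in turn, block $S_e$ takes the $\lfloor|S|/(m+2)\rfloor$ remaining samples with the smallest $b_e$. Block $S_{m+2}$ takes the rest. Splitting recursively to depth $K-1$ gives a tree with $O(m^{K-1})$ nodes, each containing at least $\lfloor|S|/(m+2)^{K-1}\rfloor$ samples.

**Lemma 3.** *Let $|S|\ge(m+2)^{K-1}$. Suppose that for every sample in $S$, one of the integral vectors $x_1,\dots,x_K$ has violation at most $\rho$. Then some node $T$ of the splitting tree has $\rho(T)\le\rho$.*

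*Proof.* We use induction on $K$. For $K=1$, take the root.

Let $K\ge2$. If $x_K$ has violation at most $\rho$ throughout $S_{m+2}$, take that block. Otherwise $a_e\cdot x_K>b_e(c)+\rho$ for some $e$ and some $c\in S_{m+2}$. Every $c'\in S_e$ has $b_e(c')\le b_e(c)$, so $x_K$ has violation greater than $\rho$ on every sample of $S_e$. The induction hypothesis therefore applies to $S_e$ and $x_1,\dots,x_{K-1}$. □

**Theorem 4.** *For every fixed $K\ge1$, Problem 1 has a polynomial-time algorithm that outputs $O(m^{K-1}\log2k)$ predictions and has ratio $O(km^2)$ against $\mathrm{OPT}_K$.*

*Proof.* Start with all samples in $S$. While $|S|\ge(m+2)^{K-1}$, build the splitting tree and choose a node $T$ minimizing $\rho(T)$. Add a vector attaining $\rho(T)$ to the portfolio, and remove $T$ from $S$. At the end, add an optimal dual for each remaining sample.

Each round removes at least a $1/(2(m+2)^{K-1})$ fraction of $S$, which gives the size bound. An optimal portfolio of size $K$ has error at most $k\cdot\mathrm{OPT}_K$ on each sample. By Lemmas 2 and 3, every chosen node has $\rho(T)\le k\cdot\mathrm{OPT}_K$. By Lemma 2, our error on each sample is then $O(km^2)\cdot\mathrm{OPT}_K$. □

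### 2.2 Hardness for matching with two or more predictions

We first state the underlying gap in terms of formulas. Let $\Psi$ be a monotone formula, built from AND and OR gates of arbitrary fan-in. A set $A$ of variables *satisfies* $\Psi$ if $\Psi$ holds when exactly the variables in $A$ are true. A *blocking set* is a set $B$ of variables whose complement satisfies $\Psi$. We say that $A$ *serves* $B$ if $A$ satisfies $\Psi$ and $A\cap B=\emptyset$.

In all reductions, we assume that the input has been padded to exceed a suitable constant size.

**Lemma 5.** *Fix an integer $r\ge1$ and $\varepsilon,\gamma\in(0,1)$. There is a deterministic polynomial-time reduction that maps a 3SAT instance to a monotone formula $\Psi$ with $\lambda$ leaves and a list of $\lambda^{O(1)}$ blocking sets. Here $\lambda$ is at least the size of the instance, and the following hold.*

*(a) If the instance is satisfiable, some sets $A_1,\dots,A_{r+1}$ together serve the whole list. The set $A_1$ alone serves all but at most a $2^{-(\log\lambda)^\gamma}$ fraction.*

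*(b) If the instance is unsatisfiable, every set serves at most a $\lambda^{-r+\varepsilon}$ fraction of the list.*

*(c) In both cases, $\Psi$ is a disjunction whose last disjunct is $\Pi=\bigwedge_\nu(g_\nu\vee g'_\nu)$, on distinct variables that occur nowhere else. Each listed blocking set is served by a set obtained from $A_0=\{g_\nu\}_\nu$ by replacing $g_\nu$ with $g'_\nu$ for $r$ indices $\nu$.*

Appendix A contains the proof. We now turn the formula into a graph, and the blocking sets into samples.

**The graph.** Build a directed acyclic network $H$ with terminals $s,t$ recursively. A leaf becomes a path of two arcs, both labeled by its variable. An OR gate becomes a series composition, and an AND gate becomes a parallel composition. By induction on the formula,

$$A\text{ does not satisfy }\Psi\iff H\text{ has an }s\text{–}t\text{ path with all labels outside }A. \tag{3}$$

The bipartite graph has vertices $v^L,v^R$ for each vertex $v$ of $H$. Fix an integer $W\ge1$. For a blocking set $B$, the edges and their costs $c^B$ are as follows.

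- For each vertex $v$, there is an edge $v^Lv^R$ of cost $W$.
- For each arc $uv$, there is an edge $v^Lu^R$. Its cost is $W$ if the label of the arc is in $B$, and $2W$ otherwise.
- There is an edge $s^Lt^R$ of cost $0$.

The network has $2\lambda$ arcs and between $\lambda$ and $2\lambda+1$ vertices. Thus $\lambda\le m\le6\lambda\le3n$.

**Lemma 6.** *The graph has the following properties.*

*(a) For each $A$ satisfying $\Psi$, there is an integral vector $x_A$ that is optimal for $c^B$ whenever $A$ serves $B$.*

*(b) For each real vector $x$, there is a set $A(x)$ that serves $B$ whenever $x$ is at $\ell_\infty$ distance less than $W/(2m)$ from an optimal solution of $c^B$, integral or fractional.*

*(c) Every listed blocking set $B$ has $\eta(c^B,x_{A_0})\le4rW$.*

*Proof.* (a) Put $\pi(v)=0$ if $v$ is reachable from $s$ along arcs labeled outside $A$, and $\pi(v)=W$ otherwise. By (3), $\pi(t)=W$. Set

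$$x_A(v^L)=\pi(v),\qquad x_A(v^R)=W-\pi(v).$$

The potential $\pi$ increases by at most $W$ along any arc, and it does not increase along arcs labeled outside $A$. Hence $x_A$ is feasible for $c^B$ when $A\cap B=\emptyset$. It is tight on the perfect matching $\{v^Lv^R\}_v$, so both $x_A$ and this matching are optimal.

(b) Let $A(x)$ consist of the labels of the arcs $uv$ with $x(v^L)-x(u^L)\ge W/m$. Suppose that $y$ is optimal for $c^B$ and $\|x-y\|_\infty<W/(2m)$.

Part (a), applied to the complement of $B$, shows that the matching $\{v^Lv^R\}_v$ is optimal. Complementary slackness gives $y(v^R)=W-y(v^L)$. Feasibility then gives $y(v^L)\le y(u^L)$ for every arc $uv$ labeled in $B$, so $A(x)\cap B=\emptyset$.

Feasibility also gives $y(t^L)-y(s^L)\ge W$, and hence $x(t^L)-x(s^L)>W-W/m$. Every $s$–$t$ path has at most $m-1$ arcs, so it contains an arc along which $x$ increases by at least $W/m$. By (3), $A(x)$ satisfies $\Psi$.

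(c) The formula $\Pi$ corresponds to the last part of $H$ in series. This part consists of parallel paths labeled $g_\nu,g_\nu,g'_\nu,g'_\nu$. Replacing $g_\nu$ with $g'_\nu$ changes $\pi$ at exactly two vertices, so it changes four dual coordinates by $W$ each. Now apply Lemma 5(c) and part (a). □

**Theorem 7.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. For inputs of Problem 1 with $m\le3n$ and $k=m^{O(1)}$, it is NP-hard to distinguish between these cases:*

- *$\mathrm{OPT}_K=0$.*
- *Every real vector is within $\ell_\infty$ distance $2^m$ of an optimal solution, integral or fractional, for at most an $m^{-(K-1)+\varepsilon}$ fraction of the samples.*

*Unless P = NP, no polynomial-time algorithm that outputs at most $m^{K-1-\varepsilon}$ predictions has a finite ratio against $\mathrm{OPT}_K$. This last statement holds even for costs in $\{0,1,2\}$.*

*Proof.* Apply Lemma 5 with $r=K-1$, with $\gamma=1/2$, and with $\varepsilon/4$ in place of $\varepsilon$. Take the cost vectors $c^B$ as samples.

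In the satisfiable case, $x_{A_1},\dots,x_{A_K}$ form a portfolio with error zero. In the unsatisfiable case, Lemma 6(b) shows that any vector is at distance less than $W/(2m)$ from an optimum for at most a fraction

$$\lambda^{-r+\varepsilon/4}\le(m/6)^{-r+\varepsilon/4}\le m^{-r+\varepsilon/2}$$

of the samples. Taking $W=4m2^m$, which has $O(m)$ bits, proves the first statement.

Now take $W=1$. In the satisfiable case, an algorithm with a finite ratio must output an optimal solution for every sample. In the unsatisfiable case, its $m^{r-\varepsilon}$ predictions contain an optimum for at most an $m^{-\varepsilon/2}$ fraction of the samples. Optimality can be checked in polynomial time, so the algorithm would decide 3SAT. □

The last argument applies to any nonnegative error measure that vanishes exactly at optimal solutions. This includes the $\ell_0$ error and the distance to the convex hull of the optima.

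The algorithm of Dinitz et al. (2022) spends linear time on each prediction. Thus, already for $K=2$, scanning a portfolio of the required size takes time at least $m^{2-\varepsilon}$. On sparse graphs, this is nearly the worst-case bound for the Hungarian method without predictions.

When the optimal error is positive, even much larger portfolios do not give a good ratio.

**Theorem 8.** *Fix a positive integer $C$ and $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm for Problem 1 outputs at most $m^C$ predictions and has ratio $2^{(\log m)^\gamma}$ against $\mathrm{OPT}_2$, even for costs in $\{0,1,2\}$. The same follows for $\mathrm{OPT}_K$ with any $K\ge2$.*

*Proof.* Choose $\gamma'\in(\gamma,1)$. Apply Lemma 5 with parameters $r=C+2$, $\varepsilon=1/2$ and $\gamma'$, and put $W=1$.

In the satisfiable case, use the two predictions $x_{A_1}$ and $x_{A_0}$. Lemmas 5(a) and 6 give

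$$\mathrm{OPT}_2\le4r\cdot2^{-(\log\lambda)^{\gamma'}}.$$

Since $m\le6\lambda$, the algorithm returns a portfolio with error below $1/2$. The error on each sample is an integer, so it is zero on more than half of the samples.

In the unsatisfiable case, any $m^C$ predictions have error zero on at most an $m^C(m/6)^{-C-3/2}<1/2$ fraction of the samples. The algorithm would therefore decide 3SAT. The final claim follows from $\mathrm{OPT}_K\le\mathrm{OPT}_2$. □

## 3 Maximum flow

Let $G$ now be a directed graph with $m$ edges, source $s$, and target $t$. For capacities $c\in\mathbb Z^m_{\ge0}$, let $\operatorname{val}(c)$ be the maximum flow value. Let $\eta(c,f)$ be the $\ell_1$ distance from $f$ to the closest integral maximum flow, and let $v(f)$ be the net outflow of $f$ at $s$.

**Problem 9** (Learning a portfolio of flows with $\ell_1$ error)**.** *Given $G$ and capacity vectors $c^1,\dots,c^k$, find a small set $P\subseteq\mathbb Z^m_{\ge0}$ with small error $\frac1k\sum_i\min_{f\in P}\eta(c^i,f)$.*

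We define $\mathrm{OPT}_K$ and ratios as before.

**Theorem 10.** *For every fixed $K\ge1$, Problem 9 has a polynomial-time algorithm that outputs $O(m^{K-1}\log2k)$ predictions and has ratio $O(km^2)$ against $\mathrm{OPT}_K$.*

*Proof.* Requiring predictions to obey flow conservation at most doubles $\mathrm{OPT}_K$. To see this, assign each sample to its best prediction. Then replace each used prediction by the nearest integral maximum flow of any sample assigned to it, and apply the triangle inequality.

Among nonnegative integral vectors obeying conservation, the maximum flows are described by the $m+1$ inequalities $f_e\le c_e$ and $-v(f)\le-\operatorname{val}(c)$. Define violations and $\rho(T)$ over these vectors. Criterion (2), Lemma 3, and the first inequality of Lemma 2 hold unchanged.

For the second inequality, suppose that $f$ has violation $\rho$, and decompose it into unit paths and cycles. Removing at most $m\rho$ of them restores the capacity constraints. At most $(m+1)\rho$ unit augmentations then give a maximum flow. Each operation changes at most $m$ coordinates by one, so $\eta(c,f)=O(m^2\rho)$. The proof of Theorem 4 now applies. □

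For one prediction, Anonymous (2026) avoids NP-hardness by using the *optimality-violation error*

$$\mu(c,f):=\operatorname{ex}(f)+\operatorname{def}(f)+\sum_e\max\{0,f_e-c_e\}+\operatorname{val}(c)-v(f).$$

Here $\operatorname{ex}(f)$ sums the positive net inflows at vertices other than $t$, and $\operatorname{def}(f)$ sums the positive net outflows at vertices other than $s$. Each of the first three terms is at most $\eta(c,f)$, and so is $\operatorname{val}(c)-v(f)$. Hence $\mu\le4\eta$. We show that this change of error measure does not help for portfolios.

**The network.** Given $\Psi$ from Lemma 5, repeat the construction of $H$ with the roles of the gates exchanged: AND becomes series, and OR becomes parallel. Call the terminals $s'$ and $t$. A set $A$ now satisfies $\Psi$ exactly when some $s'$–$t$ path has all its labels in $A$.

Add a source $s$ and an arc $e_0=ss'$. The network is series–parallel and has $m=2\lambda+1$ arcs. In the sample $c^B$, arcs labeled in $B$ have capacity $0$, and all other arcs have capacity $W$. Thus $\operatorname{val}(c^B)=W$.

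**Lemma 11.** *All three statements of Lemma 6 hold for this network. In addition, every $f\ge0$ has $\mu(c^B,f)\ge0$, and $A(f)$ serves $B$ whenever $\mu(c^B,f)<W/(2m)$.*

*Proof.* Let $x_A$ send $W$ units along $e_0$ and a fixed path labeled within $A$. This proves (a). Replacing $g_\nu$ with $g'_\nu$ changes the flow on four arcs, which proves (c).

Call an arc *heavy* if $f_e\ge W/(2m)$, and let $A(f)$ consist of the labels of heavy arcs. Suppose that $\|f-f^*\|_\infty<W/(2m)$ for a maximum flow $f^*$ of $c^B$. Then no arc labeled in $B$ is heavy. The flow $f^*$ decomposes into at most $m$ paths, one of which carries at least $W/m$. All arcs of that path are heavy, which proves (b).

Now let $f\ge0$. Since $v(f)=f_{e_0}$, we have

$$\mu(c^B,f)\ \ge\ \operatorname{ex}(f)+\max\{0,W-f_{e_0}\}+\sum_{e\text{ labeled in }B}f_e\ \ge\ 0. \tag{4}$$

If $\mu(c^B,f)<W/(2m)$, then again no arc labeled in $B$ is heavy. Let $U$ be the set of vertices reachable from $s'$ along heavy arcs. The flow entering $U$ is at least $f_{e_0}$, and the flow leaving it is at most $W/2$. If $t\notin U$, then $\operatorname{ex}(f)\ge f_{e_0}-W/2$, and (4) gives $\mu(c^B,f)\ge W/2$, a contradiction. Hence $t\in U$, so $A(f)$ satisfies $\Psi$. □

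**Theorem 12.** *Theorems 7 and 8 hold for Problem 9 on series–parallel networks, with capacities in $\{0,1\}$ in place of costs in $\{0,1,2\}$. Both lower bounds on the ratio also hold when $\eta$ is replaced by $\mu$.*

*Proof.* Use Lemma 11 in place of Lemma 6 in the two proofs. For $\mu$, take $W=1$. On integral predictions, $\mu$ is then a nonnegative integer bounded by $4\eta$, and $\mu(c^B,f)=0$ implies that $A(f)$ serves $B$. The only further change is a factor of four in the bound on $\mathrm{OPT}_2$. □

## A Proof of Lemma 5

We use two ingredients, proved in Appendices B and C. For a set $A$ of variables $z_{i,\sigma}$, where $i\in[M]$ and $\sigma\in\Omega$, call $L_i=\{\sigma:z_{i,\sigma}\in A\}$ its *list at position $i$*.

**Lemma 13.** *Fix $\delta,\alpha\in(0,1)$. From a 3SAT instance one can compute, in polynomial time, an integer $M$ at least the size of the instance, a set $\Omega$ with $|\Omega|\le M$, and a monotone formula $\Phi$ in the variables $z_{i,\sigma}$. The formula may contain constants, has at most $M^{1+\delta}$ variable occurrences, and is not satisfied by $\emptyset$. Moreover:*

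*(a) If the instance is satisfiable, $\Phi$ is satisfied by a set whose lists are all singletons.*

*(b) Otherwise, every set satisfying $\Phi$ has fewer than $M^\delta$ lists of size at most $2^{(\log M)^\alpha}$.*

**Lemma 14.** *Given $\Omega$, $M\ge2$, and a power of two $p\ge2$, one can construct in time $\operatorname{poly}(|\Omega|,M,p)$ a multiset $\mathcal H$ of functions $\Omega\to[p]$ with the following properties. For uniform $h\in\mathcal H$, each value $h(\sigma)$ is uniform. For every $j\in[p]$ and every $L\subseteq\Omega$ with $|L|\ge p^4(\log M+3)^2$, we have $\Pr[j\notin h(L)]\le1/M$.*

*Proof of Lemma 5.* Choose $\gamma<\gamma'<\alpha<1$ and put $\delta=\varepsilon/(4r)$. Apply Lemma 13, and then Lemma 14 with $p=2^{\lfloor(\log M)^{\gamma'}\rfloor}$. For large inputs,

$$p\ge r+1\qquad\text{and}\qquad p^4(\log M+3)^2\le2^{(\log M)^\alpha}. \tag{5}$$

For $j\in[p]$, let $\Phi^j$ be a copy of $\Phi$ on fresh variables $z^j_{i,\sigma}$. Define

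$$\Psi=\Phi^1\vee\dots\vee\Phi^p\vee\Pi,\qquad \Pi=\bigwedge_{l\in[r]}\ \bigwedge_{i\in[M]}(g_{l,i}\vee g'_{l,i}).$$

Simplify away all constants. This leaves $\Pi$ intact, because $\Phi$ is not identically true. The number of leaves satisfies

$$M\le\lambda\le pM^{1+\delta}+2rM\le M^{1+2\delta}.$$

We list one blocking set for each tuple $((i_1,h_1),\dots,(i_r,h_r))\in([M]\times\mathcal H)^r$. For every $l\in[r]$, this set contains

- the variable $z^{h_l(\sigma)}_{i_l,\sigma}$ for each $\sigma\in\Omega$, and
- the variable $g_{l,i_l}$, together with all $g'_{l,i}$ for $i\ne i_l$.

The list has length $M^{O(1)}$. The unblocked variables of $\Pi$ satisfy $\Pi$, and they differ from $A_0$ by exactly $r$ replacements. So the listed sets are indeed blocking sets, and (c) holds.

**Satisfiable case.** Let $\{\sigma_i\}$ be the singleton lists from Lemma 13(a), and put $A_j=\{z^j_{i,\sigma_i}:i\in[M]\}$. Each $A_j$ satisfies $\Psi$. It meets the blocking set of a tuple exactly when

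$$j\in\{h_1(\sigma_{i_1}),\dots,h_r(\sigma_{i_r})\}.$$

At most $r$ indices $j$ have this property, so one of $A_1,\dots,A_{r+1}$ serves that blocking set. The index $j=1$ has this property for at most an $r/p\le2^{-(\log\lambda)^\gamma}$ fraction of the tuples. This proves (a).

**Unsatisfiable case.** Let $A$ satisfy $\Psi$. Suppose first that $A$ satisfies $\Pi$. Two tuples that differ in some $i_l$ together block both variables of a clause of $\Pi$. Hence all tuples served by $A$ agree on $(i_1,\dots,i_r)$, and they form at most an $M^{-r}$ fraction.

Otherwise $A$ satisfies some $\Phi^j$. Let $L_1,\dots,L_M$ be its lists in that copy. Serving a tuple requires $j\notin h_l(L_{i_l})$ for every $l$. For a uniform tuple, these $r$ events are independent. By Lemma 13(b), Lemma 14 and (5), each has probability at most $M^{\delta-1}+1/M$.

In both cases, the fraction served by $A$ is at most

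$$(2M^{\delta-1})^r\le M^{-r(1-2\delta)}\le\lambda^{-r(1-4\delta)}=\lambda^{-r+\varepsilon}.$$

This proves (b). □

## B Proof of Lemma 13

We use the following two published results.

**Low-error PCP** (Dinur et al., 2011; see also Dinur et al., 2015, Theorem 1.5)**.** *For every $\theta\in(0,1)$ there are a constant $q$ and a polynomial-time reduction from 3SAT to systems of at most $N$ constraints, with $N$ polynomial in the input size. Each constraint involves between $1$ and $q$ variables over an alphabet $\Sigma$ with $|\Sigma|^q\le N$. Satisfiable inputs give satisfiable systems. For unsatisfiable inputs, every assignment satisfies at most a $2^{-(\log N)^\theta}$ fraction of the constraints.*

The cited statement measures soundness in terms of the input size. Applying it with an exponent slightly larger than $\theta$ gives the form above. We may take $N$ to be at least the input size.

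**Dispersers** (Zuckerman, 2007)**.** *For every constant $\delta>0$ and $\zeta=\zeta(\kappa)\in(0,1/2]$ with $\log(1/\zeta)=o(\kappa)$, there are efficiently computable maps $[2^\kappa]\times[D]\to[2^{\kappa'}]$ with $D=O(\kappa/\log(1/\zeta))$ and $\kappa'=\Omega(\kappa)$ that have the following property. For every $S\subseteq[2^\kappa]$ with $|S|\ge2^{\delta\kappa}$, the image of $S\times[D]$ has at least $\zeta2^{\kappa'}$ elements.*

*Proof of Lemma 13.* We hash the assignments of each constraint into a small field, and then group the hash values using a disperser. The hashing keeps the alphabet of the groups subpolynomial.

**Parameters.** Choose $\alpha<\beta<\theta<1$, and apply the PCP with parameter $\theta$. Let $\mathcal E$ be its list of constraints, and let $\operatorname{sat}(e)$ be the set of satisfying assignments to the variables of $e$. Put $\kappa=C_0\lceil\log N\rceil$ and

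$$M=2^\kappa,\qquad \zeta=2^{-\lceil\kappa^\beta\rceil},\qquad Q=2^{\lceil\kappa^\alpha\rceil+1}.$$

Choose the integer constant $C_0$ large enough that $M\ge N^{12/\delta}$ and the disperser has $2^{\kappa'}\ge N^3$.

Let $\mathbb F$ be the field with $Q=N^{o(1)}$ elements, and let $d$ be minimal with $Q^d\ge N$. Then $Q^d\le N^2$. Identify each $\operatorname{sat}(e)$ with a subset of $\mathbb F^d$.

An *item* is a pair $(e,w)\in\mathcal E\times\mathbb F^d$. There are at most $N^3$ items. Map $[2^{\kappa'}]$ onto the items so that each fiber has at most twice the average size. Composing this map with the disperser gives

$$\Gamma:[M]\times[D]\to\mathcal E\times\mathbb F^d.$$

Whenever $|S|\ge M^\delta$, the set $\Gamma(S\times[D])$ contains at least a $\zeta/2$ fraction of the items.

Let $\Omega=\mathbb F^D$. Since $D=O(\kappa^{1-\beta})$ and $\alpha<\beta$,

$$|\Omega|=2^{O(\kappa^{1-\beta+\alpha})}=M^{o(1)}.$$

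**The formula.** The intended symbol at position $i$ has $\tau$-th coordinate $\langle w,a_e\rangle$, where $(e,w)=\Gamma(i,\tau)$ and $a_e$ is the assignment to $e$. For $\xi\in\mathbb F$, $a\in\operatorname{sat}(e)$, a PCP variable $u$, and $b\in\Sigma$, define

$$\begin{aligned}
\mathrm{Item}(e,w,\xi)&=\bigwedge_{(i,\tau):\,\Gamma(i,\tau)=(e,w)}\ \ \bigvee_{\sigma\in\Omega:\,\sigma_\tau=\xi}z_{i,\sigma},\\
\mathrm{Cons}(e,a)&=\bigwedge_{w\in\mathbb F^d}\mathrm{Item}(e,w,\langle w,a\rangle),\\
\mathrm{Var}(u,b)&=\bigwedge_{e\ni u}\ \ \bigvee_{a\in\operatorname{sat}(e):\,a(u)=b}\mathrm{Cons}(e,a),\\
\Phi&=\bigwedge_{e\in\mathcal E}\ \ \bigvee_{a\in\operatorname{sat}(e)}\ \ \bigwedge_{u\in e}\mathrm{Var}(u,a(u)).
\end{aligned}$$

An empty AND is true, and an empty OR is false.

Each Item formula has at most $MD|\Omega|$ variable occurrences. The next three lines multiply this bound by at most $N^2$, $N^2$, and $qN^2$, respectively. Written out as a tree, $\Phi$ therefore has at most $qN^6MD|\Omega|\le M^{1+\delta}$ variable occurrences.

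To see that $\emptyset$ does not satisfy $\Phi$, let $(e,w)=\Gamma(1,1)$. On $\emptyset$, all formulas $\mathrm{Item}(e,w,\cdot)$ are false. Then so are all $\mathrm{Cons}(e,\cdot)$, all $\mathrm{Var}(u,\cdot)$ with $u\in e$, and $\Phi$ itself.

**Proof of (a).** Take an assignment satisfying all constraints, and put only the intended symbol in each list. Each Item formula is true at its intended value. The same follows in turn for the Cons and Var formulas, so $\Phi$ is true.

**Proof of (b).** Suppose that $A$ satisfies $\Phi$ and that, on a set $S$ of at least $M^\delta$ positions, its lists have size at most $2^{\kappa^\alpha}\le Q/2$. We evaluate all subformulas at $A$.

Call an item *covered* if it lies in $\Gamma(S\times[D])$. Let $(e,w)=\Gamma(i,\tau)$ with $i\in S$. Then $\mathrm{Item}(e,w,\xi)$ can be true only if $\xi=\sigma_\tau$ for some $\sigma\in L_i$. So for a covered item, at most $Q/2$ values $\xi$ make this formula true.

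Call a constraint $e$ *good* if $(e,w)$ is covered for at least a $\zeta/4$ fraction of the vectors $w$. At least a $\zeta/2$ fraction of the items are covered, so at least a $\zeta/4$ fraction of the constraints are good.

For a good $e$, let $X_e=\{a:\mathrm{Cons}(e,a)\text{ is true}\}$. We claim that

$$|X_e|\le4Q/\zeta. \tag{6}$$

Assume that $X_e\ne\emptyset$, and draw $a,a'$ independently and uniformly from it. For each fixed $w$, the probability that $\langle w,a\rangle=\langle w,a'\rangle$ is at least $1/Q$. If $(e,w)$ is covered, then $\langle w,a\rangle$ takes at most $Q/2$ values, so this probability is at least $2/Q$. On the other hand, two fixed distinct vectors collide for exactly a $1/Q$ fraction of all $w$. Averaging over $w$ gives

$$\frac{1+\zeta/4}{Q}\le\frac1{|X_e|}+\frac1Q,$$

which proves (6).

Now let $\Lambda_u=\{b:\mathrm{Var}(u,b)\text{ is true}\}$. If $u$ belongs to a good constraint $e$, then $\Lambda_u\subseteq\{a(u):a\in X_e\}$, so $|\Lambda_u|\le4Q/\zeta$. Since $\Phi$ is true, every constraint has a satisfying assignment whose values all lie in the respective sets $\Lambda_u$.

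Choose each PCP variable that occurs in a constraint independently and uniformly from its set $\Lambda_u$. Every good constraint is satisfied with probability at least $(\zeta/(4Q))^q$. Hence the expected fraction of satisfied constraints is at least

$$\frac\zeta4\Big(\frac{\zeta}{4Q}\Big)^q=2^{-O((\log N)^\beta)}>2^{-(\log N)^\theta}.$$

By the soundness of the PCP, the 3SAT instance is satisfiable. This proves (b). □

## C Proof of Lemma 14

*Proof.* We use the powering construction of Alon et al. (1992) and a moment bound. Identify $[p]$ with $\mathbb F_2^{\log p}$, and $\Omega$ with $\{1,\dots,|\Omega|\}$. Let $\mathbb K$ be the smallest field of characteristic two with $|\mathbb K|-1\ge(2pM)^2|\Omega|$. Fix a surjective $\mathbb F_2$-linear map $T:\mathbb K\to\mathbb F_2^{\log p}$, and let $\mathcal H$ consist of the functions

$$h_{u,v}(\sigma)=T(vu^\sigma),\qquad u\in\mathbb K\setminus\{0\},\quad v\in\mathbb K.$$

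This multiset has polynomial size, and each value $h(\sigma)$ is uniform.

Let $(\chi_\sigma)_{\sigma\in\Omega}$ be characters of $\mathbb F_2^{\log p}$, not all trivial. We can write $\chi_\sigma(T(x))=(-1)^{\operatorname{Tr}(c_\sigma x)}$ with coefficients $c_\sigma\in\mathbb K$, not all zero. Averaging over $v$ and then counting roots gives

$$0\ \le\ \mathbb E\prod_\sigma\chi_\sigma(h(\sigma))\ =\ \Pr_u\Big[\sum_\sigma c_\sigma u^\sigma=0\Big]\ \le\ \frac1{(2pM)^2}. \tag{7}$$

Fix $j$ and $L$ as in the statement. Let $d$ be the least even integer with $p^d\ge2M$. Then $p^d\le2Mp^2$ and $d\le\log M+3$, so $\sqrt{|L|}\ge p^2d$. Consider

$$Y=\sum_{\sigma\in L}\big(p\cdot\mathbf 1[h(\sigma)=j]-1\big)=\sum_{\sigma\in L}\ \sum_{\chi\ne1}\chi(j)\,\chi(h(\sigma)).$$

Expanding $Y^d$ gives at most $(p|L|)^d$ terms, each of absolute value one. If some $\sigma$ occurs exactly once in a term, then (7) bounds the absolute value of its expectation by $(2pM)^{-2}$. Every other term involves at most $d/2$ distinct elements of $L$, so there are at most $|L|^{d/2}(pd)^d$ such terms.

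If $j\notin h(L)$, then $Y=-|L|$. Markov's inequality now yields

$$\Pr[j\notin h(L)]\le\frac{\mathbb E\,Y^d}{|L|^d}\le\frac{p^d}{(2pM)^2}+\Big(\frac{pd}{\sqrt{|L|}}\Big)^d\le\frac1{2M}+p^{-d}\le\frac1M.\qquad\square$$
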